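# Relaxed viscosity methods for cyclic systems of nonmonotone variational inequalities with split feasibility constraint: an exact quaternionic criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a common solution of a cyclic system of $m\ge2$ variational inequalities, a split feasibility problem and a fixed point problem for a strict pseudocontraction in a Hilbert space. Ceng and Yao treated two inverse strongly monotone operators. We allow Lipschitz operators, monotone or not, whose scaled relative graphs lie in arbitrary prescribed bounded sets, and we attach to these sets a number $\kappa$ defined by products of quaternions. If $\kappa\le1$ and a common solution exists, an extragradient form of the relaxed viscosity method converges strongly under standard control conditions. If $\kappa>1$ and the last prescribed set has dense interior, the systems of the given class encode every Lipschitz variational inequality on a bounded closed convex set. Their solution sets can then be nonconvex or empty. Moreover, in infinite dimensions no method based on operator evaluations, even a randomized one, converges weakly to the solution with probability bounded away from zero on all uniquely solvable instances.

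**AMS Subject Classification:** 49J40; 47H05; 47J25

**Keywords:** relaxed viscosity method; system of variational inequalities; split feasibility problem; scaled relative graph; strong convergence

## 1 Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $\mathcal H$, $P_C$ is the metric projection onto $C$, and $\operatorname{Fix}(S)$ is the fixed point set of a mapping $S$. For $U:C\to\mathcal H$, we write $\operatorname{VI}(C,U)$ for the set of $x^*\in C$ with $\langle Ux^*,x-x^*\rangle\ge0$ for all $x\in C$.

Given $m\ge2$, mappings $B_1,\dots,B_m:C\to\mathcal H$ and numbers $\mu_i>0$, consider the problem of finding $(x_1^*,\dots,x_m^*)\in C^m$ such that
$$\langle \mu_iB_ix^*_{i+1}+x_i^*-x^*_{i+1},\,x-x_i^*\rangle\ge0,\qquad\forall x\in C,\quad i=1,\dots,m,\tag{1.1}$$
where $x^*_{m+1}=x_1^*$. For $m=2$ this is the general system of variational inequalities of Ceng, Wang and Yao [1], which extends a system of Verma [2]. Put
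$$T_i=I-\mu_iB_i,\qquad G=P_CT_1P_CT_2\cdots P_CT_m,\qquad M=I-T_1P_CT_2\cdots P_CT_m.$$
As observed in [1] for $m=2$, system (1.1) says that $x_i^*=P_CT_ix^*_{i+1}$ for every $i$. A solution is therefore determined by its first component. Since $G=P_C(I-M)$, the first components form the set
$$\Xi=\operatorname{Fix}(G)=\operatorname{VI}(C,M).\tag{1.2}$$

Next, let $K$ be a nonempty closed convex subset of a second real Hilbert space $\mathcal H_2$, and let $A:\mathcal H\to\mathcal H_2$ be a nonzero bounded linear operator. The split feasibility problem of Censor and Elfving [3] asks for a point of $\Gamma=\{x\in C:Ax\in K\}$. Following Xu [4], set
$$f(x)=\tfrac12\|Ax-P_KAx\|^2,\qquad f_\alpha(x)=f(x)+\tfrac\alpha2\|x\|^2.$$
For $S:C\to C$, write $\mathcal F=\operatorname{Fix}(S)\cap\Xi\cap\Gamma$. Our starting point is the following result of Ceng and Yao.

**Theorem CY** (see [5, Theorem 3.1]). *Let $m=2$, let $B_i$ be $\eta_i$-inverse strongly monotone, and let $0<\mu_i<2\eta_i$. Let $S$ be a $k$-strict pseudocontraction with $\mathcal F\ne\emptyset$, and let $Q:C\to C$ be a $\rho$-contraction with $\rho<\frac12$. Starting from $x_0\in C$, define*
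$$\begin{cases}z_n=Gx_n,\\ y_n=\sigma_nQx_n+(1-\sigma_n)P_C(z_n-\lambda_n\nabla f_{\alpha_n}(z_n)),\\ x_{n+1}=\beta_nx_n+\gamma_ny_n+\delta_nSy_n,\end{cases}\tag{1.3}$$
*where $\alpha_n>0$, $\lambda_n\in(0,2/\|A\|^2)$ and $\sigma_n,\beta_n,\gamma_n,\delta_n\in[0,1]$ satisfy:*

- *$\sum\alpha_n<\infty$, $\sigma_n\to0$ and $\sum\sigma_n=\infty$;*
- *$\beta_n+\gamma_n+\delta_n=1$ and $(\gamma_n+\delta_n)k\le\gamma_n$;*
- *$0<\liminf\beta_n\le\limsup\beta_n<1$, $\liminf\delta_n>0$ and $\frac{\gamma_{n+1}}{1-\beta_{n+1}}-\frac{\gamma_n}{1-\beta_n}\to0$;*
- *$0<\liminf\lambda_n\le\limsup\lambda_n<2/\|A\|^2$ and $\lambda_{n+1}-\lambda_n\to0$.*

*Then $\|y_n-z_n\|\to0$ is necessary and sufficient for all three sequences to converge strongly to $\bar x=P_{\mathcal F}Q\bar x$.*

Techniques for removing auxiliary control conditions from theorems of this kind are well established [6, 7]. The hypothesis on the $B_i$ has been more persistent; see, for instance, the recent paper [8]. Its role is to make every $T_i$ nonexpansive.

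Compositions with expansive factors have been studied by Bartz, Dao and Phan [9] and by Giselsson and Moursi [10], for factors of the form $cI+rN$ with $N$ nonexpansive. More general classes are described by the scaled relative graph of Ryu, Hannah and Yin [11]. For $b,d\in\mathcal H$ with $d\neq0$, write $b=sd+b^\perp$ with $b^\perp\perp d$, and put
$$[b:d]=s+\mathbf i\,\|b^\perp\|/\|d\|\in\mathbb C.$$
By a *region* we mean a nonempty bounded set $\Omega\subset\mathbb C$ that is symmetric about the real axis. A mapping $B$ is *of class $\Omega$* if $[Bx-By:x-y]\in\Omega$ whenever $x\ne y$. For example, $\eta$-inverse strongly monotone mappings correspond to the disc with diameter $[0,1/\eta]$, and monotone Lipschitz mappings to a half-disc. Lipschitz mappings that are strongly monotone or relaxed cocoercive are also described by regions.

We ask for which regions $\Omega_1,\dots,\Omega_m$ a theorem like Theorem CY can hold. The answer involves the quaternions $\mathbb H$. For $q\in\mathbb H\setminus\{0\}$, define $\arg q\in[0,\pi]$ by $\operatorname{Re}q=|q|\cos(\arg q)$. Set
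$$\chi_m(q)=|q|\cos^m\Big(\frac{\arg q}m\Big),\qquad\chi_m(0)=0,$$
$$\widehat\Omega=\{s+t\nu:\ s,t\in\mathbb R,\ s+t\mathbf i\in\Omega,\ \nu\in\mathbb H,\ \nu^2=-1\},$$
and
$$\kappa=\sup\Big\{\chi_m\big((1-\mu_1\omega_1)\cdots(1-\mu_m\omega_m)\big):\ \omega_i\in\widehat\Omega_i\Big\}.\tag{1.4}$$

In Section 3 we show that $\kappa\le1$ makes $M$ monotone. Replacing the first line of (1.3) by an extragradient step for $M$ then gives strong convergence whenever $\mathcal F\neq\emptyset$, under weaker control conditions than those of Theorem CY. Some change of that line is needed (Example 3.1).

In Section 4 we show that $\kappa\le1$ is also necessary, for this or any other method based on evaluations of the $B_i$, provided that $\Omega_m$ lies in the closure of its interior. Necessity here concerns the whole class of systems, not each individual system.

The function $\chi_m$ has known relatives. For $m=2$, the curve $\chi_2=1$ in $\mathbb C$ is the parabola that appears in [11] in the study of two firmly nonexpansive mappings. Powers of cosines of this form underlie the secant condition of control theory [12] and its treatment by scaled relative graphs [13]. To our knowledge, the exact criterion for arbitrary regions and its converse are new. For $m=3$, complex numbers already give the wrong answer (Remark 4.1).

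## 2 Preliminaries

Recall that $y=P_Cx$ if and only if $y\in C$ and $\langle x-y,v-y\rangle\le0$ for all $v\in C$. Consequently,
$$\|P_Cx-P_Cx'\|^2\le\langle x-x',P_Cx-P_Cx'\rangle,\tag{2.1}$$
and, for $y=P_C(x-v)$ and $p\in C$,
$$\|y-p\|^2\le\|x-p\|^2-\|x-y\|^2-2\langle v,y-p\rangle.\tag{2.2}$$

**Definition 2.1.** A mapping $U$ is *$\eta$-inverse strongly monotone* ($\eta$-ism), where $\eta>0$, if $\langle Ux-Uy,x-y\rangle\ge\eta\|Ux-Uy\|^2$ for all $x,y$. A mapping $S:C\to C$ is a *$k$-strict pseudocontraction*, where $0\le k<1$, if
$$\|Sx-Sy\|^2\le\|x-y\|^2+k\|(I-S)x-(I-S)y\|^2,\qquad\forall x,y\in C.$$

**Lemma 2.1** (see [14, Chapter III]). *Let $U:C\to\mathcal H$ be monotone and Lipschitz. A point $x\in C$ lies in $\operatorname{VI}(C,U)$ if and only if $\langle Uv,v-x\rangle\ge0$ for all $v\in C$. The set $\operatorname{VI}(C,U)$ is closed and convex, and it is nonempty if $C$ is bounded.*

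**Lemma 2.2** (see [4]). *The gradient $\nabla f=A^*(I-P_K)A$ is $\|A\|^{-2}$-ism, so $I-\lambda\nabla f$ is nonexpansive for $0\le\lambda\le2/\|A\|^2$. If $\Gamma\ne\emptyset$, then $\Gamma=\operatorname{VI}(C,\nabla f)$ and $\nabla f=0$ on $\Gamma$.*

**Lemma 2.3** (see [15] and [5, Lemma 2.4]). *Let $S$ be a $k$-strict pseudocontraction. Then $\operatorname{Fix}(S)$ is closed and convex, and $(1-t)I+tS$ is nonexpansive for $0\le t\le1-k$. If $y_j\rightharpoonup y$ and $y_j-Sy_j\to0$, then $Sy=y$.*

**Lemma 2.4** (see [16]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-s_n)a_n+s_nt_n+r_n$, where $s_n\in[0,1]$, $\sum s_n=\infty$, $\limsup t_n\le0$, $r_n\ge0$ and $\sum r_n<\infty$. Then $a_n\to0$.*

The next estimates are standard; the first goes back to Korpelevich [17].

**Lemma 2.5.** *Let $U:C\to\mathcal H$ be monotone and $L$-Lipschitz, and let $p\in\operatorname{VI}(C,U)$. For $x\in C$ and $\tau>0$, put $w=P_C(x-\tau Ux)$ and $z=P_C(x-\tau Uw)$.*

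(i) *$\|z-p\|^2\le\|x-p\|^2-(1-\tau L)(\|x-w\|^2+\|w-z\|^2)$.*

(ii) *If $U$ is $\eta$-ism, then $\|w-p\|^2\le\|x-p\|^2-(1-\frac\tau{2\eta})\|x-w\|^2$.*

(iii) *If $x_j\in C$, $x_j\rightharpoonup\hat x$, $\inf\tau_j>0$ and $x_j-P_C(x_j-\tau_jUx_j)\to0$, then $\hat x\in\operatorname{VI}(C,U)$.*

*Proof.* (i) By (2.2) and $\langle Uw,w-p\rangle\ge0$,
$$\|z-p\|^2\le\|x-p\|^2-\|x-w\|^2-\|w-z\|^2+2\langle x-\tau Uw-w,z-w\rangle.$$
Since $\langle x-\tau Ux-w,z-w\rangle\le0$, the last term is at most $2\tau L\|x-w\|\|z-w\|$. This gives (i).

(ii) Combine (2.2) with
$$\langle Ux,w-p\rangle\ge\langle Ux-Up,w-p\rangle\ge\eta\|Ux-Up\|^2-\|Ux-Up\|\|x-w\|\ge-\frac{\|x-w\|^2}{4\eta}.$$

(iii) Put $w_j=P_C(x_j-\tau_jUx_j)$. For $v\in C$,
$$\langle Uv,v-x_j\rangle\ge\langle Ux_j,v-x_j\rangle\ge\tau_j^{-1}\langle x_j-w_j,v-w_j\rangle+\langle Ux_j,w_j-x_j\rangle.$$
The right side tends to $0$, and Lemma 2.1 applies. □

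We regard $\mathbb H$ as $\mathbb R^4$ with $\langle p,q\rangle=\operatorname{Re}(\bar pq)$, and we use $\operatorname{Re}(pq)=\operatorname{Re}(qp)$. The number $\arg q$ is the spherical distance from $1$ to $q/|q|$. Multiplication by a unit quaternion is an isometry, so $\arg(pq)\le\arg p+\arg q$. Below, $t_+=\max\{t,0\}$ and $u_{m+1}=u_1$.

**Lemma 2.6.** *For $q_1,\dots,q_m\in\mathbb H$,*
$$\chi_m(q_1\cdots q_m)=\max_{|u_1|=\dots=|u_m|=1}\ \prod_{i=1}^m\big(\operatorname{Re}(\bar u_iq_iu_{i+1})\big)_+.$$

*Proof.* By homogeneity we may assume $|q_i|=1$. Put $q=q_1\cdots q_m$ and $p_i=\bar u_iq_iu_{i+1}$. Then $p_1\cdots p_m=\bar u_1qu_1$, so $\arg q\le\sum\arg p_i$. If the product of positive parts is nonzero, every $\arg p_i$ is less than $\pi/2$. Since $\log\cos$ is concave and decreasing on $[0,\pi/2)$,
$$\prod_i\cos(\arg p_i)\le\cos^m\Big(\frac1m\sum_i\arg p_i\Big)\le\chi_m(q).$$

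For equality, write $q=\cos\psi+\nu\sin\psi$ with $\psi=\arg q$ and $\nu^2=-1$. Put $p=\cos(\psi/m)+\nu\sin(\psi/m)$. Set $u_1=1$ and define $u_2,\dots,u_{m+1}$ successively by $\bar u_iq_iu_{i+1}=p$. Multiplying these equations gives $qu_{m+1}=p^m=q$. Thus $u_{m+1}=u_1$, and the product equals $\chi_m(q)$. □

**Lemma 2.7.** *Let $v_1,\dots,v_m\in\mathcal H$ be unit vectors and let $v_{m+1}=v_1$. There are unit quaternions $u_i$ with $\langle u_i,u_{i+1}\rangle=\langle v_i,v_{i+1}\rangle$ for $1\le i\le m$.*

*Proof.* Put $u_1=1$. Suppose that $i<m$ and that a unit quaternion $u_i$ with $\langle u_1,u_i\rangle=\langle v_1,v_i\rangle$ has been chosen. There is a linear isometry from $\operatorname{span}\{v_1,v_i\}$ into $\mathbb H$ with $v_1\mapsto u_1$ and $v_i\mapsto u_i$. It extends to $\operatorname{span}\{v_1,v_i,v_{i+1}\}$, whose dimension is at most three. Let $u_{i+1}$ be the image of $v_{i+1}$. It has the required inner products with both $u_i$ and $u_1$. In particular, $\langle u_m,u_1\rangle=\langle v_m,v_1\rangle$. □

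## 3 Extragradient viscosity methods and their convergence criteria

In this section $B_i:C\to\mathcal H$ is of class $\Omega_i$, and $\kappa$ is given by (1.4). The mapping $T_i$ is Lipschitz with constant $L_i=\sup_{\omega\in\Omega_i}|1-\mu_i\omega|$. Hence $M$ is Lipschitz with constant
$$L=1+L_1\cdots L_m.$$

**Algorithm 3.1.** Let $\alpha_n\ge0$, $\lambda_n,\tau_n>0$ and $\sigma_n,\beta_n,\gamma_n,\delta_n\in[0,1]$, with $\beta_n+\gamma_n+\delta_n=1$. Starting from any $x_0\in C$, compute
$$\begin{cases}w_n=P_C(x_n-\tau_nMx_n),\\ z_n=P_C(x_n-\tau_nMw_n),\\ y_n=\sigma_nQx_n+(1-\sigma_n)P_C(z_n-\lambda_n\nabla f_{\alpha_n}(z_n)),\\ x_{n+1}=\beta_nx_n+\gamma_ny_n+\delta_nSy_n.\end{cases}$$

**Algorithm 3.2.** Proceed as in Algorithm 3.1, but take $z_n=w_n$.

For $m=2$ and $\tau_n\equiv1$, Algorithm 3.2 is exactly (1.3). The following estimate is the key to the analysis.

**Proposition 3.1.** *For all $x,x'\in C$,*
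$$\langle Mx-Mx',x-x'\rangle\ge(1-\kappa)\|x-x'\|^2.$$

*Proof.* Put $v_{m+1}=x$ and $v_i=P_CT_iv_{i+1}$ for $i=m,\dots,2$. Define $v_i'$ from $x'$ in the same way. Set
$$d_i=v_i-v_i'\quad(2\le i\le m+1),\qquad d_1=d_{m+1},\qquad g_i=T_iv_{i+1}-T_iv_{i+1}'\quad(1\le i\le m).$$
Since $Mx-Mx'=d_1-g_1$, we must show that $\langle g_1,d_1\rangle\le\kappa\|d_1\|^2$. As $\kappa\ge0$, we may assume $\langle g_1,d_1\rangle>0$. Then no $d_i$ vanishes, because otherwise $g_1=0$.

Let $t_i=\langle g_i,d_i\rangle/(\|d_i\|\|d_{i+1}\|)$. We have $t_1>0$, and (2.1) gives $t_i\ge\|d_i\|/\|d_{i+1}\|>0$ for $i\ge2$. Hence
$$\frac{\langle g_1,d_1\rangle}{\|d_1\|^2}\le t_1\cdots t_m.\tag{3.1}$$

Let $\varphi_i\in[0,\pi]$ be the angle between $d_i$ and $d_{i+1}$, and write $[g_i:d_{i+1}]=a_i+b_i\mathbf i$. Splitting $g_i$ and $d_i$ into components parallel and orthogonal to $d_{i+1}$ gives
$$t_i\le a_i\cos\varphi_i+b_i\sin\varphi_i.$$

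By Lemma 2.7, there are unit quaternions $u_i$ with $\langle u_i,u_{i+1}\rangle=\cos\varphi_i$. Thus $u_{i+1}\bar u_i=\cos\varphi_i-\nu_i\sin\varphi_i$ for some $\nu_i$ with $\nu_i^2=-1$. For $q_i=a_i+b_i\nu_i$ we obtain
$$\operatorname{Re}(\bar u_iq_iu_{i+1})=\operatorname{Re}(q_iu_{i+1}\bar u_i)=a_i\cos\varphi_i+b_i\sin\varphi_i\ge t_i.$$

Finally, $B_iv_{i+1}-B_iv'_{i+1}=(d_{i+1}-g_i)/\mu_i$, so $(1-a_i\pm b_i\mathbf i)/\mu_i\in\Omega_i$. Therefore $q_i\in1-\mu_i\widehat\Omega_i$. Lemma 2.6 yields $t_1\cdots t_m\le\chi_m(q_1\cdots q_m)\le\kappa$, and (3.1) finishes the proof. □

**Theorem 3.1.** *Let $B_i$ be of class $\Omega_i$ for $i=1,\dots,m$, and assume $\kappa\le1$. Let $S:C\to C$ be a $k$-strict pseudocontraction with $\mathcal F\ne\emptyset$, and let $Q:C\to C$ be a $\rho$-contraction with $\rho\in[0,1)$. Suppose that*

(i) *$\alpha_n\le\varepsilon_n\sigma_n+r_n$, where $\varepsilon_n,r_n\ge0$, $\varepsilon_n\to0$ and $\sum r_n<\infty$;*

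(ii) *$(\gamma_n+\delta_n)k\le\gamma_n$ for all $n$;*

(iii) *$\sigma_n\to0$ and $\sum\sigma_n=\infty$;*

(iv) *$\liminf\beta_n>0$ and $\liminf\delta_n>0$;*

(v) *$0<\liminf\lambda_n\le\limsup\lambda_n<2/\|A\|^2$;*

(vi) *$0<\liminf\tau_n\le\limsup\tau_n<1/L$.*

*Then $\mathcal F$ is closed and convex, and the sequences $\{x_n\},\{y_n\},\{z_n\}$ of Algorithm 3.1 converge strongly to the unique point $\bar x$ with $\bar x=P_{\mathcal F}Q\bar x$. Setting $\bar x_{m+1}=\bar x$ and $\bar x_i=P_CT_i\bar x_{i+1}$ gives a solution of (1.1) with $\bar x_1=\bar x$.*

*Proof.* By Proposition 3.1, $M$ is monotone. By (1.2) and Lemmas 2.1–2.3, $\mathcal F$ is closed and convex. The contraction $P_{\mathcal F}Q$ therefore has a unique fixed point $\bar x$, and
$$\langle Q\bar x-\bar x,p-\bar x\rangle\le0,\qquad\forall p\in\mathcal F.\tag{3.2}$$

Note that $\alpha_n\to0$. After discarding finitely many terms, we may assume that (iv)–(vi) hold with infima and suprema in place of lower and upper limits. We may also assume that
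$$\sigma_n\le\tfrac12,\qquad\lambda_n\alpha_n<1,\qquad\lambda_n':=\frac{\lambda_n}{1-\lambda_n\alpha_n}\le\frac2{\|A\|^2}.$$
Write
$$u_n=P_C(z_n-\lambda_n\nabla f_{\alpha_n}(z_n)),\qquad\tilde u_n=P_C(z_n-\lambda_n\nabla f(z_n)),\qquad S_n=\frac{\gamma_nI+\delta_nS}{\gamma_n+\delta_n}.$$
By (ii) and Lemma 2.3, $S_n$ is nonexpansive. Also $x_{n+1}=\beta_nx_n+(1-\beta_n)S_ny_n$.

*Step 1. The sequences are bounded.*

Lemma 2.5(i) provides $c_1>0$ such that
$$\|z_n-\bar x\|^2\le\|x_n-\bar x\|^2-c_1\big(\|x_n-w_n\|^2+\|w_n-z_n\|^2\big).\tag{3.3}$$
Since $I-\lambda_n\nabla f_{\alpha_n}=(1-\lambda_n\alpha_n)(I-\lambda_n'\nabla f)$, Lemma 2.2 gives
$$\|u_n-\bar x\|\le\|z_n-\bar x\|+\lambda_n\alpha_n\|\bar x\|.$$
By (i), there is thus a constant $N_0$ with
$$\|y_n-\bar x\|\le(1-(1-\rho)\sigma_n)\|x_n-\bar x\|+N_0(\sigma_n+r_n).\tag{3.4}$$
It follows that
$$\|x_{n+1}-\bar x\|\le\max\Big\{\|x_n-\bar x\|,\frac{N_0}{1-\rho}\Big\}+N_0r_n.$$
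So $\{x_n\}$ is bounded. The other sequences are bounded by Lipschitz continuity.

*Step 2. A recursive inequality.*

Put $a_n=\|x_n-\bar x\|^2$ and
$$E_n=\|x_n-w_n\|^2+\|w_n-z_n\|^2+\|z_n-\tilde u_n\|^2,\qquad\Delta_n=E_n+\|x_n-S_ny_n\|^2.$$
We have $\|u_n-\tilde u_n\|\le\lambda_n\alpha_n\|z_n\|$. Combining this with (3.3) and Lemma 2.5(ii) for $\nabla f$, we find $c_2,N_1>0$ such that
$$\|u_n-\bar x\|^2\le a_n-c_2E_n+N_1\alpha_n.$$
The inequality $\|v+v'\|^2\le\|v\|^2+2\langle v',v+v'\rangle$ and convexity now give
$$\begin{aligned}\|y_n-\bar x\|^2&\le\|\sigma_n(Qx_n-Q\bar x)+(1-\sigma_n)(u_n-\bar x)\|^2+2\sigma_n\langle Q\bar x-\bar x,y_n-\bar x\rangle\\&\le(1-(1-\rho^2)\sigma_n)a_n-\tfrac{c_2}2E_n+N_1\alpha_n+2\sigma_n\langle Q\bar x-\bar x,y_n-\bar x\rangle.\end{aligned}$$
Moreover,
$$a_{n+1}\le\beta_na_n+(1-\beta_n)\|y_n-\bar x\|^2-\beta_n(1-\beta_n)\|x_n-S_ny_n\|^2.$$
Both $\beta_n$ and $1-\beta_n\ge\delta_n$ are bounded away from zero. Hence, for some $c>0$,
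$$a_{n+1}\le(1-s_n)a_n+\sigma_n\xi_n-c\Delta_n+N_1r_n,\tag{3.5}$$
where
$$s_n=(1-\rho^2)(1-\beta_n)\sigma_n,\qquad\xi_n=2(1-\beta_n)\langle Q\bar x-\bar x,y_n-\bar x\rangle+N_1\varepsilon_n.$$

*Step 3. If $\Delta_n\to0$ along a subsequence, then $\limsup\xi_n\le0$ along it.*

Since $\sigma_n,\alpha_n\to0$, we have $y_n-\tilde u_n\to0$. Along the subsequence, therefore, $x_n-y_n\to0$, $x_n-z_n\to0$ and
$$\delta_n\|y_n-Sy_n\|\le\|y_n-S_ny_n\|\to0.$$
Let $p$ be a weak cluster point of this subsequence of $\{y_n\}$. Lemma 2.3 gives $p\in\operatorname{Fix}(S)$. Lemma 2.5(iii), applied to $M$ and to $\nabla f$, gives $p\in\Xi\cap\Gamma$. The assertion follows from (3.2).

*Step 4. Strong convergence.*

Let $\theta_n=(\xi_n-c\Delta_n/\sigma_n)_+$ if $\sigma_n>0$, and let $\theta_n=0$ otherwise. Suppose that $\theta_n\ge\epsilon>0$ along a subsequence. Then $\xi_n\ge\epsilon$ and $c\Delta_n\le\sigma_n\xi_n\to0$ along it, contrary to Step 3. Thus $\theta_n\to0$. By (3.5),
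$$a_{n+1}\le(1-s_n)a_n+s_n\frac{\theta_n}{(1-\rho^2)(1-\beta_n)}+N_1r_n.$$
Lemma 2.4 gives $x_n\to\bar x$. Then (3.3) and (3.4) give $z_n\to\bar x$ and $y_n\to\bar x$. The last assertion follows from $G\bar x=\bar x$. □

**Theorem 3.2.** *In Theorem 3.1, suppose in addition that $M$ is $\eta$-ism, and replace (vi) by $0<\liminf\tau_n\le\limsup\tau_n<2\eta$. Then the same conclusions hold for Algorithm 3.2. If $\kappa<1$, the additional hypothesis holds with $\eta=(1-\kappa)/L^2$.*

*Proof.* Lemma 2.5(ii) gives (3.3) with $z_n=w_n$, and the rest of the proof is unchanged. The last assertion follows from Proposition 3.1 and the Lipschitz continuity of $M$. □

**Corollary 3.1.** *Let $m=2$, let $B_i$ be $\eta_i$-ism, and let $0<\mu_i<2\eta_i$. Let $S$ and $Q$ be as in Theorem 3.1, and assume (i)–(v). Then the sequences in (1.3) converge strongly to $\bar x$. In particular, the condition $\|y_n-z_n\|\to0$ in Theorem CY always holds.*

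*Proof.* For the discs describing these operators, $L_i\le1$, so $\kappa\le L_1L_2\le1$. Put $c=\min\{1,2\eta_1/\mu_1-1,2\eta_2/\mu_2-1\}>0$. Each $T\in\{T_1,P_C,T_2\}$ satisfies
$$\|Tx-Ty\|^2\le\|x-y\|^2-c\|(I-T)x-(I-T)y\|^2.$$
Let $d=x-y$ and $b=Mx-My$. Adding the three inequalities along the composition $T_1P_CT_2$ and using Cauchy–Schwarz, we get $\|d-b\|^2\le\|d\|^2-\frac c3\|b\|^2$. So $M$ is $\eta$-ism with $2\eta=1+c/3>1$. Apply Theorem 3.2 with $\tau_n\equiv1$. □

For two inequalities the criterion can be stated without quaternions.

**Corollary 3.2.** *Let $m=2$.*

(a) *We have $\kappa\le1$ if and only if all products $\zeta=(1-\mu_1\omega_1)(1-\mu_2\omega_2)$ with $\omega_i\in\Omega_i$ lie in the parabolic region $|\zeta|+\operatorname{Re}\zeta\le2$.*

(b) *Suppose that $1-\mu_i\Omega_i$ is the closed disc with real centre $c_i$ and radius $R_i$, so that $B_i$ is of class $\Omega_i$ exactly when $T_i-c_iI$ is $R_i$-Lipschitz. Then*
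$$\kappa=\max_{-1\le t\le1}(R_1+c_1t)_+(R_2+c_2t)_+.$$

*Proof.* We have $\chi_2(q)=\frac12(|q|+\operatorname{Re}q)$. For $q_i=a_i+b_i\nu_i$, the largest value of $\operatorname{Re}(q_1q_2)$ is $a_1a_2+|b_1b_2|$, and it is attained with $\nu_i\in\{\pm\mathbf i\}$. This proves (a).

In (b), $q_i$ ranges over the ball $|q_i-c_i|\le R_i$ in $\mathbb H$. The largest value of $\operatorname{Re}(\bar u_iq_iu_{i+1})$ is $R_i+c_i\langle u_1,u_2\rangle$. Now use Lemma 2.6. □

**Example 3.1.** Take $m=2$ and $\mu_1=\mu_2=1$. Let $B_1$ and $B_2-2I$ be arbitrary nonexpansive mappings from $C$ to $\mathcal H$. Corollary 3.2(b) gives $\kappa=\max_t(1+t)(1-t)=1$. So Theorem 3.1 applies with $L=5$, although $B_1$ need not be monotone and each $T_i$ may double distances.

Scheme (1.3) can diverge here. Let $\mathcal H=\mathcal H_2=C=K=\mathbb R$, $B_1=-I$, $B_2=3I$, $A=S=I$ and $Q=0$. Take $\beta_n=\delta_n=\frac12$, $\lambda_n=1$ and $\sigma_n,\alpha_n\le\frac1{10}$. Then $\mathcal F=\{0\}$, but (1.3) gives
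$$x_{n+1}=\big(\tfrac12-2(1-\sigma_n)(1-\alpha_n)\big)x_n,\qquad\text{so that}\qquad|x_{n+1}|\ge1.12\,|x_n|.$$

## 4 Systems with $\kappa>1$ and the necessity of the criterion

Fix $m\ge2$, numbers $\mu_i>0$ and regions $\Omega_i$. Throughout this section we assume that

**(D)** $\Omega_m$ is contained in the closure of its interior.

A system (1.1), on any $C$ in any real Hilbert space, is called *admissible* if each $B_i$ is of class $\Omega_i$.

For a real Hilbert space $X$, let $\mathbb H\otimes X\cong X^4$ be the real Hilbert space spanned by the elements $qa$, with $q\in\mathbb H$, $a\in X$ and $\langle pa,qb\rangle=\operatorname{Re}(\bar pq)\langle a,b\rangle$. Quaternions act on $\mathcal H_X=(\mathbb H\otimes X)\oplus\mathbb H$ by left multiplication. This action satisfies $\|qx\|=|q|\|x\|$ and $\langle qx,x\rangle=(\operatorname{Re}q)\|x\|^2$. Hence
$$[qx:x]=\operatorname{Re}q+\mathbf i\,|\operatorname{Im}q|,\qquad x\ne0.\tag{4.1}$$
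For $|u|=1$, the map $J_u:a\mapsto ua$ is a linear isometry, and $J_u^*(qa)=\operatorname{Re}(\bar uq)a$.

**Theorem 4.1.** *Assume (D) and $\kappa>1$. Let $D$ be a nonempty bounded closed convex subset of a real Hilbert space $X$. There are a bounded closed convex set $C\subset\mathcal H_X$, an affine isometry $\iota:D\to C$ and a mapping $\Pi:C\to D$ with the following property. For every $1$-Lipschitz $h:D\to X$ with $\sup\|h\|\le1$, there is an admissible system on $C$ such that*
$$\Xi=\iota(\operatorname{VI}(D,h)).$$
*The operators $B_1,\dots,B_{m-1}$ are affine and independent of $h$, and $B_mx$ depends on $h$ only through $h(\Pi x)$.*

Any Lipschitz mapping on $D$ meets these bounds after multiplication by a positive constant, which does not change its variational inequality.

*Proof.* *Step 1. Choice of quaternions.*

Choose $\omega_i\in\widehat\Omega_i$ such that the quaternions $q_i=1-\mu_i\omega_i$ satisfy $\chi_m(q_1\cdots q_m)>1$. By (D) and continuity, we may assume that $\omega^*=\operatorname{Re}\omega_m+\mathbf i|\operatorname{Im}\omega_m|$ is an interior point of $\Omega_m$.

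The product in Lemma 2.6 is continuous on the connected set $(S^3)^m$, and its maximum exceeds $1$. Replacing $u_1$ by $-u_1$ at a maximizer makes it zero. It therefore takes the value $1$. Thus there are unit quaternions $u_i$ with
$$k_i:=\operatorname{Re}(\bar u_iq_iu_{i+1})>0,\qquad k_1\cdots k_m=1.$$
Put $l_{m+1}=1$ and $l_i=k_il_{i+1}$, so that $l_1=1$. Fix $\epsilon>0$ such that the closed disc of radius $\epsilon l_m/\mu_m$ about $\omega^*$ lies in $\Omega_m$.

*Step 2. The system.*

Choose distinct unit quaternions $s_1,\dots,s_m$. Define
$$\iota_i(a)=(l_iu_ia,s_i),\qquad C_i=\iota_i(D),\qquad C=\operatorname{conv}(C_1\cup\dots\cup C_m),$$
and put $\iota=\iota_{m+1}=\iota_1$. The set $C$ is the convex hull of finitely many weakly compact convex sets, so it is bounded and closed. The mapping $\Pi(\xi,s)=P_D(J_{u_1}^*\xi)$ is nonexpansive, and $\Pi\iota(a)=a$.

For a constant $R$ to be chosen in Step 3, set
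$$T_ix=q_ix+(0,Rs_i)\quad(i<m),\qquad T_mx=q_mx-(\epsilon l_mu_mh(\Pi x),0)+(0,Rs_m).$$
Let $B_i=(I-T_i)/\mu_i$. For $i<m$, the mapping $B_ix-\omega_ix$ is constant, so $B_i$ is of class $\Omega_i$ by (4.1). The mapping $B_mx-\omega_mx$ is $(\epsilon l_m/\mu_m)$-Lipschitz. Since
$$\big|[b:d]-[b':d]\big|\le\|b-b'\|/\|d\|,$$
the choice of $\epsilon$ shows that $B_m$ is of class $\Omega_m$.

*Step 3. For large $R$, we have $P_CT_ix=P_{C_i}T_ix$ for all $x\in C$ and all $i$.*

Write $T_ix=y+(0,Rs_i)$. There is a number $N$, independent of $x,i,h$ and $R$, that bounds $\|y\|$ and the norms of all points of $C$. Let $c^*=P_{C_i}T_ix$. Then $\langle T_ix-c^*,c-c^*\rangle\le0$ for $c\in C_i$. For $c\in C_j$ with $j\ne i$,
$$\langle T_ix-c^*,c-c^*\rangle\le4N^2+R\langle s_i,s_j-s_i\rangle=4N^2-\tfrac R2|s_i-s_j|^2.$$
Choose $R$ so that the right side is nonpositive for all $i\ne j$. The inequality then extends to every $c\in C$ by convexity. Hence $c^*=P_CT_ix$.

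*Step 4. Computation of $\Xi$.*

We have $P_{C_i}(\xi,s)=\iota_i\big(P_D(J_{u_i}^*\xi/l_i)\big)$ and $J_{u_i}^*(q_il_{i+1}u_{i+1}a)=l_ia$. By Step 3, for $a\in D$,
$$P_CT_i\iota_{i+1}(a)=\iota_i(a)\quad(i<m),\qquad P_CT_m\iota(a)=\iota_m\big(P_D(a-\epsilon h(a))\big).$$
Therefore $G\iota(a)=\iota(P_D(a-\epsilon h(a)))$. Step 3 also gives $G(C)\subset\iota(D)$. Thus $\operatorname{Fix}(G)=\iota(\operatorname{VI}(D,h))$. □

**Corollary 4.1.** *Assume (D) and $\kappa>1$.*

(a) *Every nonempty closed set $Z\subset[0,1]$ is isometric to the set $\Xi$ of an admissible system in $\mathbb R^8$.*

(b) *Let $D$ be the closed unit ball of $\ell^2$, and let $C,\iota,\Pi$ be given by Theorem 4.1. For every $1$-Lipschitz $g:D\to[0,1]$ there is an admissible system on $C$ with $\Xi=\iota(g^{-1}(0))$. Its operator values at $x$ depend on $g$ only through $g(\Pi x)$. In particular, $\Xi$ can be empty.*

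*Proof.* (a) Fix $a_0\in Z$ and take $h(a)=\frac12\operatorname{dist}(a,Z)(a-a_0)$ on $[0,1]$. This function vanishes on $Z$. Testing the variational inequality with $a_0$ excludes all other points.

(b) We use a variant of Kakutani's mapping [18], namely $\Phi(a)=(1-\|a\|,a_1,a_2,\dots)$. It maps $D$ into $D$ and is $\sqrt2$-Lipschitz. A fixed point would have all its coordinates equal and hence be $0$, but $\Phi(0)\ne0$. So $\Phi$ has no fixed point.

The mapping $h(a)=\frac15g(a)(a-\Phi(a))$ satisfies the bounds in Theorem 4.1. Testing with $\Phi(a)$ shows that $\operatorname{VI}(D,h)=g^{-1}(0)$. □

We now consider arbitrary algorithms. At each step $n$, a *method* on $C$ chooses a query $p_n\in C$ and an output $x_n\in\mathcal H$, and then receives $B_1p_n,\dots,B_mp_n$. Its choices may depend in any way on $C$, the $\mu_i$, the $\Omega_i$, the earlier answers and a random seed. We require only that $p_n$ and $x_n$ be random variables for each admissible system. An algorithm with several evaluations per iteration fits this model by repeating its output.

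The next proof combines the resisting oracle idea of Nemirovsky and Yudin [19] with a priority rule of the kind used in computability theory.

**Theorem 4.2.** *Assume (D) and $\kappa>1$, and let $C$ be the set in Corollary 4.1(b). For every method on $C$ and every integer $N\ge1$, there is an admissible system with $\Xi=\{x^*\}$ for which*
$$\mathbb P(x_n\rightharpoonup x^*)\le1/N.$$

*Proof.* We construct the function $g$ in Corollary 4.1(b). Let $\{e_l\}$ be the standard basis of $\ell^2$, and let $\mathbb B(c,r)$ denote a closed ball. The continuous linear functional $\Lambda(x)=\langle x,(u_1e_1,0)\rangle$ satisfies $\Lambda(\iota(a))=\langle a,e_1\rangle$. For the run on $g$, write $x_n^g$ for the outputs and $a_n^g=\Pi p_n$ for the points at which $g$ is evaluated.

*Step 1. Refinement.*

Let $g$ be positive and $1$-Lipschitz. Call a ball $\mathbb B(c,r)\subset D$ a *cell* if $g=r/7$ on it. Such a cell contains the pairwise disjoint balls $\mathbb B(c+\frac r2e_l,\frac r4)$, $l\ge1$. Select one of them, $W=\mathbb B(c',r/4)$, and put
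$$g'(a)=\min\Big\{g(a),\ \max\Big\{\frac r{56},\ \|a-c'\|-\frac{3r}{28}\Big\}\Big\}.$$
Then $g'$ is positive and $1$-Lipschitz, and $g'\le g$. For $a\notin W$,
$$g(a)\le\frac r7+\operatorname{dist}(a,W)=\|a-c'\|-\frac{3r}{28},$$
so $g'=g$ outside $W$. On $\mathbb B(c',r/8)$ we have $g'=r/56$, so this ball is a cell for $g'$. We call it the *refined cell*.

*Step 2. Construction of $g$.*

Put $r_0=1/(8N)$, $t_j=j/(2N)$ and $g_0\equiv r_0/7$. The balls
$$V_{j,l}=\mathbb B(t_je_1+\tfrac12e_{l+1},r_0),\qquad1\le j\le N,\quad l\ge1,$$
are pairwise disjoint cells. We call them the initial cells, and we call $j$ the type of $V_{j,l}$. At each stage one cell of each type is *active*; at first these are the $V_{j,1}$. For fixed $g$ and $n$, the $N$ events
$$Y_{n,j}^g=\big\{|\Lambda(x_n^g)-t_j|<1/(4N)\big\}$$
are disjoint. Given $g_n$, proceed as follows.

1. Let $j_n$ be the least $j$ with $\mathbb P(Y^{g_n}_{n,j})\le1/N$.
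2. Refine the active cell of type $j_n$, choosing $W$ so that the event $Z_n=\{a_s^{g_n}\in W\text{ for some }s\le n\}$ has probability at most $2^{-n}$. This is possible because the corresponding probabilities for the infinitely many disjoint candidates sum to at most $n+1$. Call the new function $g_{n+1}$, and make the refined cell the active cell of type $j_n$.
3. For each $j>j_n$, replace the active cell of type $j$ by an initial cell $V_{j,l}$ that has not been used before.

Active cells lie in different initial cells. A refinement therefore affects neither the other active cells nor the unused initial cells. The decreasing limit $g=\lim g_n$ is nonnegative and $1$-Lipschitz.

*Step 3. The function $g$ has exactly one zero.*

Let $j^*=\liminf j_n$. Types below $j^*$ are refined only finitely often. Each initial cell of a type above $j^*$ is abandoned after finitely many steps, if it is used at all. The active cell of type $j^*$ is abandoned only finitely often and is refined infinitely often.

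Thus exactly one initial cell receives infinitely many refinements. Its refined cells are nested and their radii tend to zero, so they shrink to a point $a^*$. We have $g(a^*)=0$ and $|\langle a^*,e_1\rangle-t_{j^*}|\le r_0$. At every other point, $g_n$ changes only finitely often, and $g$ is positive there. Hence $\Xi=\{x^*\}$ with $x^*=\iota(a^*)$.

*Step 4. The probability estimate.*

Outside $Z_n$, the runs on $g_n$ and $g_{n+1}$ have the same queries and answers through step $n$. Outside $\bigcup_{s\ge n}Z_s$, all runs on $g_s$ with $s\ge n$ therefore agree through step $n$. On this event $g=g_n$ at the points queried up to step $n$, so $x_n^g=x_n^{g_n}$. Consequently,
$$\mathbb P(Y^g_{n,j^*})\le1/N+2^{1-n}$$
for the infinitely many $n$ with $j_n=j^*$.

If $x_n^g\rightharpoonup x^*$, then $Y^g_{n,j^*}$ occurs for all large $n$, because $r_0<1/(4N)$. By Fatou's lemma, this has probability at most $1/N$. □

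Combining the two sections gives the exact criterion.

**Theorem 4.3.** *Under (D), the following statements are equivalent.*

(a) *$\kappa\le1$.*

(b) *$\Xi$ is convex for every admissible system.*

(c) *$\Xi\ne\emptyset$ for every admissible system with $C$ bounded.*

(d) *Algorithm 3.1 converges strongly to a point of $\mathcal F$ whenever the hypotheses of Theorem 3.1 other than $\kappa\le1$ hold.*

(e) *For every bounded $C$ there are a method and a number $\epsilon>0$ such that $\mathbb P(x_n\rightharpoonup x^*)\ge\epsilon$ for every admissible system on $C$ with $\Xi=\{x^*\}$.*

*Proof.* By (1.2), Proposition 3.1 and Lemma 2.1, (a) implies (b) and (c). By Theorem 3.1, it implies (d). Taking $A=S=I$, $K=\mathcal H$ and a constant $Q$ shows that (d) implies (e). If $\kappa>1$, then (b) and (c) fail by Corollary 4.1, and (e) fails by Theorem 4.2. □

**Corollary 4.2.** *Let $\Omega_1=\{\omega:\operatorname{Re}\omega\ge0,\ |\omega|\le R\}$ with $R>0$, which describes the monotone $R$-Lipschitz mappings. Let each other $\Omega_i$ be a half-disc of this form or a disc describing inverse strongly monotone mappings. Then statements (a)–(e) all fail, however small the $\mu_i>0$ are.*

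*Proof.* Take $\omega_1=R\mathbf i$ and $\omega_i=0$ for $i>1$. Put $\psi=\arctan(\mu_1R)\in(0,\pi/2)$. Then $\kappa\ge\cos^m(\psi/m)/\cos\psi$. This exceeds $1$ by strict concavity of $\log\cos$. □

**Remark 4.1.** Quaternions cannot be replaced by complex numbers in (1.4). Let $m=3$, $\mu_i=1$ and $1<r<2/\sqrt3$. Let each $1-\Omega_i$ be the union of two small closed discs of equal radius about $\pm r\mathbf i$. On complex products, $\chi_3$ is close to $r^3\cos^3(\pi/6)<1$. However, $(r\mathbf i)(r\mathbf j)(-r\mathbf k)=r^3$, so $\kappa\ge r^3>1$.

**Remark 4.2.** The results above extend [5, Theorem 3.1] as follows.

(i) Two inverse strongly monotone operators with separately restricted parameters are replaced by $m\ge2$ Lipschitz operators subject to the single joint condition $\kappa\le1$. Neither monotonicity of the $B_i$ nor nonexpansiveness of $G$ is required.

(ii) Under (D), this condition is the weakest possible in terms of the regions $\Omega_i$ and the numbers $\mu_i$. This remains true if arbitrary randomized methods are allowed and only weak convergence is requested.

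(iii) For the original scheme (1.3), Corollary 3.1 removes the condition $\|y_n-z_n\|\to0$ and both conditions on successive parameters. It also allows every $\rho<1$ and nonsummable $\alpha_n=o(\sigma_n)$. This part adapts the known subsequence technique of [6, 7]; the main contribution is (i) and (ii).
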